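\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Counting Right Angles: A Lower Bound of 48 Orthogonal Pairs\\ for Kochen--Specker Sets in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many orthogonality relations does a Kochen--Specker (KS) set need? Can a KS set on 25 vectors have no more equations than degrees of freedom?
Computer searches show that a KS set has at least 25 vectors, both in $\R^3$ (Li and Ganesh) and in $\C^3$ (Bu, Wu and Xu). With the standard reductions, this gives at least 39 orthogonal pairs.
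We take these two vector bounds as input and strengthen their conclusion: \emph{every KS set in $\R^3$ has at least 48 orthogonal pairs}, and every KS set in $\C^3$ has at least 45.
Twenty-five real directions have only 47 degrees of freedom up to rotation. So the lower bound rises from 25 to 26 vectors for real KS sets whose orthogonality equations are independent. We do not prove 26 for all KS sets.
The proof combines a random direction, Tutte's matching theorem and a ten-vector geometric obstruction. It needs no further computer search.
\end{abstract}

\section{Introduction}

A KS set consists of vectors and of orthogonality relations among them. Exhaustive searches measure it by the number $n$ of vectors. The number $e$ of orthogonal pairs is a second measure of size. It counts the exclusions available to the proof, and also the equations that the vectors must solve.

\begin{center}
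\fbox{\begin{minipage}{0.92\linewidth}\small
\textbf{Key question.} How small can $e$ be? In particular, can it be at most $2\cdot25-3=47$, the dimension of the space of 25 real directions modulo rotations?
\end{minipage}}
\end{center}

\paragraph{The problem.} Kochen and Specker~\cite{ks} ruled out non-contextual hidden variables with a finite set of directions that has no consistent colouring. The Conway--Kochen set~\cite{peres} does this with 31 vectors and 71 orthogonal pairs~\cite{kernaghan}. Li and Ganesh~\cite{lg} proved that 25 vectors are necessary in $\R^3$. Bu, Wu and Xu~\cite{bwx} then proved the same in $\C^3$. Degree counting turns these bounds into $e\ge39$ (Section~\ref{sec:method}). We know of no stronger published bound on $e$.

\paragraph{Two obstacles.} First, a graph with 47 edges and minimum degree 3 can have up to 31 vertices. The question therefore involves seven orders that no search has completed. Second, a union bound over bases loses its force when bases share many vectors. Such sets have many bases but few orthogonal pairs.

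\paragraph{Our approach.} We use a different colouring in each of two regimes. With few bases, we select the vectors closest to a random direction and bound the probability of a conflict by a sum of degrees. With many bases and few pairs, almost every vector lies in just two maximal orthogonal sets. Colouring is then nearly a matching problem, and a quantum state controls the obstructions to a matching.

\paragraph{Results.} Using the bounds of~\cite{lg,bwx}, we prove $e\ge48$ in $\R^3$ and $e\ge45$ in $\C^3$, for KS sets of every order (Table~\ref{tab:position}). This improves the theorem of Li and Ganesh in the number of relations. It improves their number of vectors only for sets with $e\le2n-3$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A degree inequality} for all minimal KS sets in dimension three (Section~\ref{sec:random}).
\item \textbf{A matching argument} for minimal KS sets with at least 25 vectors and at most 14 bases (Section~\ref{sec:matching}).
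\item \textbf{Lower bounds of 48 real and 45 complex orthogonal pairs} (RQ1 and RQ3, Section~\ref{sec:results}).
\item \textbf{A lower bound of 26 vectors} for real KS sets with independent orthogonality equations (RQ2).
\end{enumerate}

\begin{table}[t]
\caption{Positioning. $^a$Not stated in the cited paper; it follows from equation~\eqref{eq:excess}. $^b$Also 26 when $e\le2n-3$.}
\label{tab:position}
\centering\small
\begin{tabular}{lccc}
\toprule
 & space & vectors & orthogonal pairs\\
\midrule
Li and Ganesh~\cite{lg} & $\R^3$ & $\ge25$ & $\ge39^a$\\
Bu, Wu and Xu~\cite{bwx} & $\C^3$ & $\ge25$ & $\ge39^a$\\
\midrule
this paper, using~\cite{lg} & $\R^3$ & $\ge25^b$ & $\ge\mathbf{48}$\\
this paper, using~\cite{bwx} & $\C^3$ & $\ge25$ & $\ge\mathbf{45}$\\
\midrule
Conway--Kochen example & $\R^3$ & 31 & 71\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
\label{sec:bg}

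\paragraph{KS sets.} Let $\F$ be $\R$ or $\C$, and let $V\subset\F^3$ be a finite set of pairwise non-parallel unit vectors. Orthogonal vectors of $V$ are \emph{neighbours}. A \emph{basis} is a set of three mutual neighbours. A \emph{010-colouring} gives the value 1 to some vectors, no two of them neighbours, so that each basis contains one of them. If there is no such colouring, $V$ is a \emph{KS set}. It is \emph{minimal} if no proper subset is a KS set.

We use two standard facts~\cite{aow,uw,bwx}.
\begin{itemize}
\item Only one line is orthogonal to two non-parallel vectors. So the orthogonality graph has no 4-cycle, and two bases share at most one vector.
\item In a minimal KS set every vector $v$ lies in a basis and has degree at least 3. Otherwise a colouring of $V\setminus\{v\}$ would extend to $V$.
\end{itemize}

\paragraph{Previous searches.} The real lower bound on $n$ rose from 18~\cite{aow} to 22~\cite{uw} and then to 24~\cite{kps,lbg}. We use only the two latest results. Both are computer-assisted.

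\begin{theorem}[Li and Ganesh~\cite{lg} for $\R$; Bu, Wu and Xu~\cite{bwx} for $\C$]\label{thm:input}
A KS set in $\F^3$ has $n\ge25$.
\end{theorem}

\paragraph{Random directions.} Colouring by distance from an axis is an established idea; see Appleby~\cite{appleby}. Williams and Constantin~\cite{wc} rotate a large colourable region at random and obtain $n\ge10$. The covering lemma of~\cite{lg} uses a random axis to obtain 9 bases. Section~\ref{sec:random} builds on this idea, but charges each failure to an orthogonal pair that is actually present.

\paragraph{Matchings, states and obstructions.} Bu, Wu and Xu~\cite{bwx} exclude maximum degree 3 with Hall's theorem. Following Xu, Chen and G\"uhne~\cite{xcg}, they also restrict a KS set by fixing a state. Section~\ref{sec:matching} combines a state with Tutte's theorem~\cite{tutte} and with the edge count from the usual proof of Petersen's theorem. Small non-embeddable graphs were found by computer in~\cite{aow,uw}. We give a direct proof for the one we need and claim no novelty for that graph.

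\section{Contexts and excess}
\label{sec:method}

From now on $V$ is a minimal KS set with $n$ vectors, $e$ orthogonal pairs and $b$ bases. An orthogonal pair is \emph{extra} if it lies in no basis. Let $x$ be the number of extra pairs. Suppose that $v$ lies in $k_v$ bases and $x_v$ extra pairs. Then $e=3b+x$, and the degree of $v$ is $d_v=2k_v+x_v$.

\begin{definition}[excess]
A \emph{context} is a basis or an extra pair. The vector $v$ lies in $\ell_v=k_v+x_v$ contexts. The \emph{excess} of $V$ is $\varepsilon=\sum_v(\ell_v-2)$.
\end{definition}

Minimality gives $\ell_v\ge2$. Counting incidences gives
\begin{equation}\label{eq:excess}
0\le\varepsilon=3b+2x-2n=2e-3b-2n .
\end{equation}
Since $3b\ge n\ge25$, we have $b\ge9$, and hence $e\ge39$.

Both of our arguments need to know that bases cannot be packed tightly. Appendix~\ref{app:span} proves the following lemma.

\begin{lemma}\label{lem:span}
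In $\C^3$, and hence in $\R^3$, any $j\le11$ distinct bases contain together at least $N_j$ vectors, where
\[
\begin{array}{c|ccccccccccc}
j&1&2&3&4&5&6&7&8&9&10&11\\\hline
N_j&3&5&7&9&10&12&13&15&16&17&18
\end{array}
\]
\end{lemma}

\section{The degree inequality}
\label{sec:random}

Call $v$ \emph{private} if $k_v=1$ and \emph{shared} otherwise. A basis is \emph{full} if its three vectors are shared. If $k_v=2$, count the private vectors in each of the two bases through $v$, and let $\mu_v\in\{0,1,2\}$ be the larger count. Put
\[
i=\#\{v:k_v=2,\ \mu_v=0\},\qquad t=\#\{v:k_v=2,\ \mu_v=2\}.
\]
Thus each vector counted by $i$ lies in two full bases.

\begin{proposition}\label{prop:degree}
Let $\theta_\R=65$ and $\theta_\C=51$. Every minimal KS set in $\F^3$ satisfies
\[
2e-3n+3b+i-t\ \ge\ \theta_\F .
\]
\end{proposition}

Let $z$ be a uniformly random unit vector of $\F^3$. Say that $w$ \emph{beats} $v$ if $|\ip wz|>|\ip vz|$. Almost surely there are no ties in $V$. A vector \emph{leads} a basis if it belongs to that basis and beats the other two vectors. For $v\in B$ and $w\perp v$, let $A(B,v,w)$ be the event that $v$ leads $B$ and $w$ beats $v$. We call these events \emph{elementary}.

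\begin{lemma}\label{lem:prob}
An elementary event has probability less than $1/64$ in $\R^3$ and less than $1/50$ in $\C^3$.
\end{lemma}

Appendix~\ref{app:prob} gives the calculation.

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
\emph{Stage 1: select vectors.} Order the bases by increasing value of $|\ip vz|$, where $v$ is the leader. Go through them in this order. Whenever a basis contains no selected vector, select its leader.

The selected set meets every basis. Since $V$ is a KS set, two selected vectors $v,w$ are orthogonal. Say that $w$ beats $v$. Then $v$ was selected first, so the basis for which $w$ was selected does not contain $v$. Hence either the pair $\{v,w\}$ is extra, or $w$ is shared. Call a neighbour $w$ of $v$ with this property \emph{active} for $v$.

Let $E_v$ be the event that $v$ leads some basis and is beaten by an active neighbour. We have shown that $\bigcup_vE_v$ has probability 1.

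\emph{Stage 2: cover $E_v$ by elementary events.} There are three cases.
\begin{itemize}
\item $k_v=1$, with basis $B$. The neighbour that beats $v$ lies outside $B$. So $d_v-2$ events suffice.

\item $k_v=2$. Name the bases $B_1,B_2$ so that $B_2$ has $\mu_v$ private vectors. If $v$ leads $B_1$, then $A(B_1,v,w)$ occurs for one of the $x_v+2-\mu_v$ active neighbours outside $B_1$. Otherwise $v$ leads $B_2$, and $A(B_2,v,w)$ occurs for one of the two other vectors of $B_1$. So $d_v-\mu_v$ events suffice.

\item $k_v\ge3$. Order the bases through $v$ cyclically. If $v$ leads all of them, then $A(B_1,v,w)$ occurs for one of the $x_v$ extra pairs $\{v,w\}$. Otherwise $v$ leads some $B_r$ but not $B_{r+1}$. Then $A(B_r,v,w)$ occurs for one of the two other vectors of $B_{r+1}$. So $x_v+2k_v=d_v$ events suffice.
\end{itemize}

\emph{Stage 3: count.} Let $n_2$ and $n_3$ be the numbers of vectors with $k_v=2$ and with $k_v\ge3$. There are $n-n_2-n_3$ private vectors, and $\sum\mu_v=n_2-i+t$. The number of elementary events used is
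\[
2e-2(n-n_2-n_3)-(n_2-i+t)=2e-2n+(n_2+2n_3)+i-t .
\]
Their union has probability 1. By Lemma~\ref{lem:prob} their number is at least $\theta_\F$. Finally, $n_2+2n_3\le\sum_v(k_v-1)=3b-n$.
\end{proof}

\section{The matching argument}
\label{sec:matching}

\begin{proposition}\label{prop:excess}
A minimal KS set in $\R^3$ or $\C^3$ with $n\ge25$ and $b\le14$ has $\varepsilon\ge3$.
\end{proposition}

\begin{proof}
Suppose $\varepsilon\le2$, and let $P=\{v:\ell_v\ge3\}$. Then
\[
|P|\le2,\qquad \sum_{v\in P}\ell_v=\varepsilon+2|P|\le6 .
\]
Let $K$ be the graph whose nodes are the contexts and whose edges are the vectors outside $P$. Each such vector joins its two contexts. A matching of $K$ that covers all bases would be the set of ones of a 010-colouring. So no such matching exists.

\emph{Stage 1: a Tutte set.} Tutte's theorem~\cite{tutte} says that a graph of even order with no perfect matching has a node set $S$ whose removal leaves at least $|S|+2$ odd components. Make the extra pairs into a clique, and add one node to this clique if the order is odd. The new graph has no perfect matching, and at most one of the resulting components meets the clique. Hence there is a set $S$ of contexts such that $K-S$ has odd components
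\[
C_1,\dots,C_q,\qquad q\ge|S|+1,
\]
that consist only of bases.

Let $C$ be any set of bases. A vector is \emph{inner} for $C$ if it is an edge of $K$ with both ends in $C$. A \emph{boundary incidence} is a pair $(B,v)$ with $v\in B\in C$ and $v$ not inner. Write $m(C)$ for the number of inner vectors. There are $\partial C=3|C|-2m(C)$ boundary incidences. The bases of $C$ contain at most $3|C|-m(C)$ vectors, so Lemma~\ref{lem:span} gives
\begin{equation}\label{eq:boundary}
\partial C\ge3\ \text{ if }|C|\in\{1,11\},\qquad
\partial C\ge5\ \text{ if }|C|\in\{3,5,7,9\}.
\end{equation}
In particular, no three bases form a triangle of $K$.

Each boundary incidence of a component $C_r$ uses a vector of $P$ or an edge to $S$. Let $Z\le6$ be the total number that use $P$, and let $x_S$ be the number of extra pairs in $S$. Then
\begin{equation}\label{eq:count}
\sum_r\partial C_r\le3|S|-x_S+Z .
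\end{equation}

\emph{Stage 2: a state.} Choose a unit vector $z$ orthogonal to all of $P$. Give $v$ the weight $|\ip vz|^2$. Every basis has weight 1, every extra pair has weight at most 1, and the vectors of $P$ have weight 0. Let $\omega_r$ be the total weight of the boundary incidences of $C_r$. Then
\begin{equation}\label{eq:weight}
\sum_r\omega_r\le|S|\le q-1 .
\end{equation}

Suppose that $C_r$ is bipartite. Its sides have different sizes. Subtract the weight of the smaller side from that of the larger side. The inner vectors cancel, so $\omega_r\ge1$. By~\eqref{eq:weight}, some component is not bipartite.

A non-bipartite component has at least 5 nodes. If there were two, every component would have at most 9 nodes, because $b\le14$. Then~\eqref{eq:boundary} would give $\sum_r\partial C_r\ge3q+4\ge3|S|+7$, contrary to~\eqref{eq:count}. So exactly one component $C$ is not bipartite. By~\eqref{eq:weight} its boundary weight is 0. Thus all its boundary vectors are orthogonal to $z$.

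\emph{Stage 3: $C$ has at least 11 bases.} If a vector of a basis of $C$ is parallel to $z$, it is inner. In that case delete its two bases from $C$, and note that their other vectors are orthogonal to $z$. Otherwise delete nothing. The resulting set $C'$ has odd size. Its boundary vectors are orthogonal to $z$, and none of its vectors is parallel to $z$.

No basis of $C'$ has two boundary incidences, since its third vector would be parallel to $z$. So exactly $\partial C'$ bases have one. Call these bases \emph{outer}. Two outer bases cannot share an inner vector $u$. Their boundary vectors would be distinct and orthogonal to both $u$ and $z$, which again makes $u$ parallel to $z$.

The inner vectors of the outer bases therefore have total weight $\partial C'$, and each lies in one of the other $|C'|-\partial C'$ bases. Hence $2\,\partial C'\le|C'|$. By~\eqref{eq:boundary}, $|C'|\ge11$. So $|C|$ is 11 or 13.

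\emph{Stage 4: the extra pairs do not fit.} If $|C|=13$, then $C$ contains at least $n-3\ge22$ vectors. Thus $m(C)\le17$ and $\partial C\ge5$. Together with~\eqref{eq:boundary}, this shows that every component has $\partial C_r\ge3$. Now~\eqref{eq:count} gives $Z\ge3+x_S$.

In particular $P$ is not empty, so $\varepsilon\ge1$. By~\eqref{eq:excess}, $2x\ge1+50-42$, so $x\ge5$. At most $6-Z\le3-x_S$ extra pairs meet $P$. Hence there are two extra pairs that avoid $P$ and are not in $S$.

Their four vectors each have $\ell_v=2$, so they are distinct. In $K$, each of these two pairs is adjacent to two distinct bases. Those bases lie in no $C_r$, because the $C_r$ are components that contain only bases. The two pairs cannot be adjacent to the same two bases, since their vectors would form a 4-cycle. So at least three bases lie outside all the $C_r$.

As $b\le14$, this forces $|C|=11$, $q=1$ and $S=\emptyset$. All boundary vectors of $C$ then lie in $P$. By~\eqref{eq:boundary}, $m(C)\le15$. So the 11 bases of $C$ contain at most $15+2=17$ vectors, which contradicts Lemma~\ref{lem:span}.
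\end{proof}

\section{Results}
\label{sec:results}

Three questions remain.
\textbf{RQ1:} How many orthogonal pairs do the two propositions force in $\R^3$?
\textbf{RQ2:} What follows for the number of vectors?
\textbf{RQ3:} How much survives in $\C^3$?

\subsection{\texorpdfstring{RQ1: every KS set in $\R^3$ has at least 48 orthogonal pairs}{RQ1: at least 48 orthogonal pairs}}

\begin{theorem}[Main bound; uses Theorem~\ref{thm:input} for $\R$]\label{thm:main}
Every Kochen--Specker set in $\R^3$ contains at least 48 orthogonal pairs.
\end{theorem}

\begin{proof}
Passing to a subset does not increase $e$, so let $V$ be minimal. Suppose $e\le47$. By Theorem~\ref{thm:input}, $n\ge25$. Then~\eqref{eq:excess} gives $0\le\varepsilon\le44-3b$, so $b\le14$. Proposition~\ref{prop:excess} gives $\varepsilon\ge3$, so in fact $b\le13$.

Now $2e-3n+3b\le58$, and this expression is at most 55 unless $(n,b)=(25,13)$. Proposition~\ref{prop:degree} gives
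\begin{equation}\label{eq:it}
i-t\ge7,\qquad\text{and } i\ge10 \text{ unless }(n,b)=(25,13).
\end{equation}

Let $\sigma$ be the number of shared vectors, and let $j$ be the number of full bases. We have $\sigma\le\sum_v(k_v-1)=3b-n\le14$. Since $N_8=15$, it follows that $j\le7$. The union $W$ of the full bases has at most $3j-i$ vectors. So $i\le3j-N_j$, which is at most 6 for $j\le6$ and is 8 for $j=7$. With~\eqref{eq:it} we obtain
\[
j=7,\qquad i\le8,\qquad t\le1,\qquad (n,b)=(25,13),\qquad 13\le|W|\le\sigma\le14 .
\]
Let $b_1$ and $b_2$ count the bases with exactly one and exactly two shared vectors. The shared vectors have $\sigma+14$ incidences with bases, and 21 of these are with full bases. So $b_1+2b_2=\sigma-7$.

We also note one consequence of $N_8=15$:
\begin{itemize}
\item[$(\ast)$] If $|W|=13$, no basis other than the seven full ones has two vectors in $W$.
\end{itemize}

\emph{Case $\sigma=14$.} Every shared vector has $k_v=2$, and $b_1+2b_2=7$. Each basis counted by $b_1$ contains a vector counted by $t$, so $b_1\le2t\le2$. Since $b_1$ is odd, $b_1=t=1$ and $b_2=3$. Then $i=8$ by~\eqref{eq:it}, so $|W|=13$. By $(\ast)$, all three bases counted by $b_2$ contain the unique shared vector outside $W$. But that vector lies in only two bases.

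\emph{Case $\sigma=13$.} Here $W$ is the set of all shared vectors. One of them has $k_v=3$, and the others have $k_v=2$. By $(\ast)$, $b_2=0$, so $b_1=6$. Every shared vector lies in a full basis. Hence the vector with $k_v=3$ lies in at most two of these six bases, and each other shared vector lies in at most one. This gives $t\ge4$, contrary to $t\le1$.
\end{proof}

\subsection{RQ2: independent equations need 26 vectors}

Regard a real KS set as a point of $(S^2)^n$. Its orthogonality equations are \emph{independent} if the $e$ functions $\ip uv$, one per orthogonal pair, have linearly independent differentials at that point.

\begin{corollary}
A KS set in $\R^3$ with $e\le2n-3$ has at least 26 vectors. This applies whenever its orthogonality equations are independent.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $2n-3\ge48$, so $n\ge26$. For the second claim, the tangent space of $(S^2)^n$ has dimension $2n$. The set contains a basis, so infinitesimal rotations form a three-dimensional subspace. All $e$ differentials vanish on this subspace. Independence therefore implies $e\le2n-3$.
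\end{proof}

So a real KS set on 25 vectors, if there is one, solves an overdetermined system.

\subsection{\texorpdfstring{RQ3: every KS set in $\C^3$ has at least 45 orthogonal pairs}{RQ3: at least 45 complex orthogonal pairs}}

\begin{theorem}[uses Theorem~\ref{thm:input} for $\C$]\label{thm:complex}
Every Kochen--Specker set in $\C^3$ contains at least 45 orthogonal pairs.
\end{theorem}

\begin{proof}
Let $V$ be minimal with $e\le44$. Since $n\ge25$, we have $0\le\varepsilon\le38-3b$, so $b\le12$. Proposition~\ref{prop:excess} improves this to $b\le11$. There are then at most $3b-n\le8$ shared vectors. By Lemma~\ref{lem:span} there are at most three full bases, and $i\le2$. Hence $2e-3n+3b+i-t\le88-75+33+2=48$. This contradicts Proposition~\ref{prop:degree}.
\end{proof}

\section{Limitations}

Table~\ref{tab:evidence} lists what each claim depends on.

\begin{table}[ht]
\caption{Dependencies of the claims.}
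\label{tab:evidence}
\centering\small
\begin{tabular}{ll}
\toprule
claim & evidence\\
\midrule
Lemmas~\ref{lem:span}, \ref{lem:prob}; Propositions~\ref{prop:degree}, \ref{prop:excess} & proofs in this paper and Tutte's theorem\\
48 real pairs; 26 vectors if $e\le2n-3$ & the above and the real bound of~\cite{lg}\\
45 complex pairs & the first row and the complex bound of~\cite{bwx}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Order 25 stays open.} We exclude it only for $e\le47$. The hypothesis $e\le2n-3$ is a real restriction, and the Conway--Kochen set does not satisfy it.
\item \textbf{Inherited computation.} Theorems~\ref{thm:main} and~\ref{thm:complex} rest on the computations behind Theorem~\ref{thm:input}. Our own arguments are not formalised in a proof assistant.
\item \textbf{Sharpness.} We do not claim that 48 or 45 is optimal.
\end{itemize}

\section{Conclusion}

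The least number of orthogonal pairs in a KS set lies in $[48,71]$ for $\R^3$ and in $[45,71]$ for $\C^3$. The lower ends follow from the known bound of 25 vectors and two arguments that can be checked by hand. A real search at any order may now discard all graphs with at most 47 edges. At order 25, only overdetermined configurations remain.

\appendix

\section{Proof of Lemma~\ref{lem:span}}
\label{app:span}

\paragraph{Short cycles.} For $2\le r\le4$ there is no cyclic sequence $B_1,v_1,\dots,B_r,v_r$ of distinct bases and distinct vectors with $v_h\in B_h\cap B_{h+1}$. For $r=2$, two bases would share two vectors. For $r=3$, every $B_h$ would equal $\{v_1,v_2,v_3\}$. For $r=4$, the vectors would form a 4-cycle. So the incidence graph between the bases and any four vectors is a forest.

Let $j$ bases contain $N$ vectors. For each vector, join the bases that contain it by a path, and label the edges of this path with the vector. This gives a graph $H$ with $j$ nodes and $3j-N$ edges. Replacing stars by paths keeps a forest acyclic. So every cycle of $H$ carries at least five labels. In particular, $H$ is simple and has girth at least 5.

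\paragraph{Up to seven bases.} For $j\le4$, $H$ is a forest, so $N\ge2j+1$.

A graph with more edges than nodes contains two cycles with at most one common node, or three internally disjoint paths with the same ends. At girth at least 5, the first option needs 9 nodes. The second needs 7, with equality only for path lengths $2,3,3$. Call this 7-node graph $\Theta$. It is a hexagon with one long diagonal subdivided once. Its diameter is 3, so no edge can be added to it.

Thus $H$ has at most $5,6,8$ edges for $j=5,6,7$. This gives $N\ge10,12,13$.

\paragraph{A deletion step.} If $2N>3j$, some vector lies in only one of the $j$ bases. Deleting that basis shows $N\ge N_{j-1}+1$. Since $N\ge N_{j-1}$ always holds,
\begin{equation}\label{eq:delete}
2N_{j-1}>3j\quad\Longrightarrow\quad N\ge N_{j-1}+1 .
\end{equation}

\paragraph{Eight bases.} By~\eqref{eq:delete}, $N\ge14$. Suppose $N=14$. Then $H$ has 10 edges, so some node has degree at most 2. Deleting it must leave $\Theta$. Hence the node has degree exactly 2, and its neighbours are at distance 3 in $\Theta$. The only such pairs are the ends of the two unused long diagonals.

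So $H$ is a hexagon $B_1,\dots,B_6$ with the diagonals $B_1B_4$ and $B_2B_5$ each subdivided once. Any two adjacent edges of this graph lie on a 5-cycle, so they have different labels. Edges with the same label form a path, so all ten labels differ. We may therefore write $B_h=\{v_h,v_{h+1},o_h\}$, with indices modulo 6. The two middle bases give $o_1\perp o_4$ and $o_2\perp o_5$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $v_2^\perp$ and $v_5^\perp$. The plane $v_2^\perp$ has the orthonormal bases $\{v_1,o_1\}$ and $\{v_3,o_2\}$. The plane $v_5^\perp$ has the orthonormal bases $\{v_4,o_4\}$ and $\{v_6,o_5\}$. The relations $o_1\perp o_4$, $v_4\perp v_3$, $o_2\perp o_5$ and $v_6\perp v_1$ give, in turn,
\[
\Pi'o_1\in\C v_4,\qquad \Pi v_4\in\C o_2,\qquad \Pi'o_2\in\C v_6,\qquad \Pi v_6\in\C o_1 .
\]
The vectors $o_1,o_2$ are distinct, because $B_1\cap B_2=\{v_2\}$. So they span $v_2^\perp$, which contains the range of $\Pi\Pi'$. With respect to $o_1,o_2$, the restriction of $\Pi\Pi'$ has zero diagonal. Hence $\operatorname{tr}\Pi\Pi'=0$. But $\operatorname{tr}\Pi\Pi'=1+|\ip{v_2}{v_5}|^2>0$. This contradiction proves $N\ge15$.

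\paragraph{Nine to eleven bases.} Apply~\eqref{eq:delete} three times, using $30>27$, $32>30$ and $34>33$. This gives $N\ge16,17,18$. \qed

\section{Proof of Lemma~\ref{lem:prob}}
\label{app:prob}

Let $B=\{v,u,u'\}$ and $w_\beta=u\cos\beta+u'\sin\beta$, where $\beta$ is taken modulo $\pi$. After changing signs or phases, $w=w_\alpha$ with $0\le\alpha\le\pi/2$.

\paragraph{A uniform angle.} In the real case, let $\varphi$ be the angle modulo $\pi$ of the projection of $z$ onto $v^\perp$. It is uniform and independent of $y=|\ip vz|$, which is uniform on $[0,1]$. Also $|\ip{w_\beta}z|=\sqrt{1-y^2}\,|\cos(\beta-\varphi)|$.

In the complex case, $\rho=1-|\ip vz|^2$ has density $2\rho$ on $[0,1]$. The Bloch vector of the projection of $z$ onto $v^\perp$ is uniform on $S^2$ and independent of $\rho$. Hence
\[
|\ip{w_\beta}z|^2=\tfrac12\rho\bigl(1+r\cos2(\beta-\varphi)\bigr).
\]
Here $\rho,r,\varphi$ are independent, $\varphi$ is uniform modulo $\pi$, and $r=\sqrt{1-y^2}$ with $y$ uniform on $[0,1]$.

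In both cases $|\ip{w_\beta}z|$ decreases with the distance $\delta\in[0,\pi/2]$ from $\beta$ to $\varphi$. Given $\varphi$, the vector $v$ beats $w_\beta$ with probability $\Phi_\F(2\delta)$, where
\[
\Phi_\R(s)=1-\frac{\cos(s/2)}{\sqrt{1+\cos^2(s/2)}},\qquad
\Phi_\C(s)=\mathbb E\,\frac{4}{(3+r\cos s)^2}.
\]
Both functions increase on $[0,\pi]$. So $\Psi(\gamma)=\int_0^\gamma\Phi_\F(s)\,ds$ is convex.

\paragraph{The worst angle.} Suppose that finitely many angles $\beta$ cut $\R/\pi\mathbb Z$ into arcs of lengths $\gamma_h$. Only the angle nearest to $\varphi$ matters. So $v$ beats all the corresponding $w_\beta$ with probability $\pi^{-1}\sum_h\Psi(\gamma_h)$. Apply this to $\{u,u'\}$ and to $\{u,u',w\}$, and subtract:
\[
\Pr A(B,v,w)=\frac{\Psi(\pi/2)-\Psi(\alpha)-\Psi(\pi/2-\alpha)}{\pi}
\le\frac{\Psi(\pi/2)-2\Psi(\pi/4)}{\pi}=:\tau_\F .
\]

\paragraph{The real constant.} Here $\Psi(\gamma)=\gamma-2\arcsin\bigl(\sin(\gamma/2)/\sqrt2\bigr)$. We have $\sin(\pi/8)/\sqrt2<0.27060$ and $\arcsin0.27060<0.27402$. Therefore
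\[
\tau_\R=\frac4\pi\arcsin\frac{\sin(\pi/8)}{\sqrt2}-\frac13<0.01557<\frac1{64}.
\]

\paragraph{The complex constant.} Write $\pi\tau_\C=\int_0^{\pi/4}\bigl(\Phi_\C(\pi/2-s)-\Phi_\C(s)\bigr)\,ds$ and expand in powers of $r$:
\[
\tau_\C=\frac4{9\pi}\sum_{h\ge1}(-1)^{h+1}a_h,\qquad
a_h=\frac{h+1}{3^h}\,\mathbb E[r^h]\,I_h,\qquad
I_h=\int_0^{\pi/4}(\cos^hs-\sin^hs)\,ds .
\]
The identity $\cos^hs-\sin^hs=\int_{\sin s}^{\cos s}h\,\xi^{h-1}d\xi$ gives $I_{h+1}\le\frac{h+1}{h}I_h$. Hence $a_{h+1}/a_h\le(h+2)/(3h)\le1$. So the first five terms bound the alternating sum from above. They are:
\[
\begin{array}{c|ccccc}
h&1&2&3&4&5\\\hline
\mathbb E[r^h]&\pi/4&2/3&3\pi/16&8/15&5\pi/32\\
I_h&\sqrt2-1&1/2&(5\sqrt2-4)/6&1/2&(43\sqrt2-32)/60\\
a_h\ (\pm10^{-5})&0.21688&0.11111&0.04467&0.01646&0.00582
\end{array}
\]
Their alternating sum is less than $0.14$. Thus $\tau_\C<0.56/(9\pi)<1/50$. \qed

\end{document}
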